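# Optimal Separate Sensors for Zero-Delay Coding of Stable Continuous-Time Gauss-Markov Processes at Low Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time Gauss-Markov process with nonsingular noise whose coordinates are divided among separate encoders. A decoder must track the process without delay, and many independent copies of the process may be coded together. For every stable source and any number of encoders, we determine the minimum sum rate exactly at all mean-square errors below a positive, source-dependent threshold. It is attained when each encoder simulates a linear Gaussian sensor preceded by a causal filter, and neither nonlinear coding nor feedback improves on it. At every trade-off weight, we show that separate encoding of a stable source is as good as joint encoding if and only if the optimal minimum-information gain is block diagonal. For correlated Wiener processes, separate encoding loses nothing at any distortion. For stable sources, the rate loss is at most linear in the distortion as the distortion tends to zero, and we compute the coefficient.

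## I. Introduction

In this paper, we study the real-time estimation of a vector diffusion $d\mathbf x_t=A\mathbf x_tdt+Bd\mathbf w_t$ from the messages of several encoders, each of which sees only some coordinates. We ask for the least total data rate compatible with a given mean-square error (MSE).

Zinage, Tanaka and Ugrinovskii [1] choose the gain $C$ of a sensor $d\mathbf y_t=C\mathbf x_tdt+d\mathbf v_t$ to minimize the MSE plus $2\alpha$ times the mutual information. Their purpose is to find the limits of real-time compression in devices such as event-based cameras [2]. Their sensor may mix all the coordinates, whereas the pixels of such a camera work separately. Their solution nevertheless suggests that this restriction is mild. The intermediate gain of their scalar problem is $C^2=1/\alpha+2a/\sqrt\alpha$. For $B\succ0$ and small $\alpha$, its matrix counterpart is
$$C^\top C=\alpha^{-1}I+\alpha^{-1/2}(B^{-1}A+A^\top B^{-1}).$$
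The leading term is diagonal, however strongly the coordinates are correlated.

For one encoder, the stationary gain problem is a semidefinite program [3], which bounds the bit rate from below [4]. Gain constraints are studied further in [5]. For several encoders, Kostina and Hassibi [6] extended the Berger-Tung bounds [7] to causal coding and treated the CEO problem, where one hidden process is seen through independent noises. Rate allocation among given linear sensors is considered in [8]. Li, Tanaka and Kim [9] derived multi-sensor lower bounds, which for the sum rate reduce to a one-encoder bound.

For memoryless Gaussian sources, the sum rate is known for two scalar encoders [10], under sufficient conditions for more encoders [11], [12], and in the high-resolution limit [13]. These results do not settle the present problem. The delay constraint couples all frequencies, and at every positive distortion the high frequencies are coded at low resolution. To our knowledge, the zero-delay sum rate of correlated continuous-time sources has not been determined before, even for two encoders.

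*Main contributions:* We assume that $B$ is nonsingular and allow coding across independent copies of the source.

1. For stable $A$ and all sufficiently small distortions, we find the exact sum rate for any number of encoders (Theorem 1).
2. For stable $A$ and every $\alpha$, we characterize when separate encoding has no cost. For $A=0$ it never has a cost (Theorem 2).
3. For stable $A$, we compute the leading term of the rate loss (Theorem 3). An example shows that constant gains can be strictly suboptimal.

Our converse uses the auxiliary-observation method of [10], [11] at each frequency. We separate the frequencies with an anticausal multiplier, in the spirit of Nehari's theorem [14] and of multipliers for nonanticipativity [15]. The main step is to construct a multiplier for which the resulting bound is attained by causal sensors.

Section II states the problem. Section III derives a sufficient condition for optimality. Section IV proves the main results, and Section V concludes.

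*Notation:* Bold symbols are random, and information is measured in nats. Transfer functions are evaluated at $s=i\omega$, and $^*$ is the conjugate transpose. We write
$$\langle\Phi\rangle=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}\Phi(\omega)\,d\omega ,$$
so a stationary process with spectral density $\Phi$ has mean square $\langle\Phi\rangle$. The Hardy spaces of the right and left half-planes are $\mathcal H_+^p$ (causal) and $\mathcal H_-^p$ (anticausal). A function $\Phi$ is called real if $\Phi(-\omega)=\overline{\Phi(\omega)}$.

## II. Separate Sensor Design and Problem Statement

The source is the $n$-dimensional process
$$d\mathbf x_t=A\mathbf x_tdt+Bd\mathbf w_t,\qquad W=BB^\top\succ0. \tag{1}$$
Only $W$ affects its law, so we take $B=W^{1/2}$. In the *stable case*, $A$ is Hurwitz and $\mathbf x$ is stationary on $\mathbb R$. In the *Wiener case*, $A=0$, $t\ge0$, and $\mathbf x_0\sim\mathcal N(0,X_0)$ with $X_0\succ0$.

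The state is partitioned as $\mathbf x=(\mathbf x^1,\dots,\mathbf x^L)$, with blocks of any sizes. We denote by $\mathcal D(\cdot)$ the corresponding block-diagonal part of a matrix.

A *code* acts on $N$ independent copies of (1) during $[0,T]$ and may use shared randomness $\boldsymbol\theta$ independent of the source. It specifies times $0\le t_1\le\dots\le t_\kappa\le T$ and senders $i_1,\dots,i_\kappa$. The message $\mathbf m_k$ takes countably many values. It is a function of $\boldsymbol\theta$, the earlier messages, and the $N$ paths of $\mathbf x^{i_k}$ up to time $t_k$. The code is *without feedback* if the earlier messages are not used. The estimate $\hat{\mathbf x}_t$ is the conditional mean given $\boldsymbol\theta$ and the messages sent up to time $t$.

### A. Performance Criteria

*1) Codes:* The distortion and sum rate are
$$D=\frac1{NT}\sum_{\text{copies}}\int_0^T\mathbb E\|\mathbf x_t-\hat{\mathbf x}_t\|^2dt,\qquad R=\frac{H(\mathbf m_1,\dots,\mathbf m_\kappa|\boldsymbol\theta)}{NT}.$$

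*2) Linear sensors:* In the stable case, put
$$P=B^{-1}(sI-A),\qquad G=P^{-1},\qquad S=GG^*.$$
A *sensor* is a real $n\times n$ function $F\in\mathcal H_+^\infty$. Its output is
$$d\mathbf y_t=(F\mathbf x)_t\,dt+d\mathbf v_t, \tag{2}$$
where $\mathbf v$ is an independent standard Wiener process. Let $D(F)$ be the stationary causal minimum MSE, and let $I(F)=\lim_T T^{-1}I(\mathbf x;\mathbf y_{[0,T]})$. The formula for Gaussian information rates [16] gives
$$2I(F)=\langle\log S-\log\Gamma\rangle,\qquad \Gamma=(S^{-1}+U)^{-1},\quad U=F^*F. \tag{3}$$
For constant $F$, the Kalman-Bucy filter and Duncan's theorem [17] give
$$D(F)=\operatorname{Tr}X,\qquad 2I(F)=\operatorname{Tr}(UX), \tag{4}$$
where $X\succ0$ solves $AX+XA^\top+W=XUX$. In the Wiener case we use only constant nonsingular $F$, for which (4) gives the long-run averages.

### B. Problem Statement

For $\alpha>0$, we seek
$$J_{\rm sep}(\alpha)=\liminf_{T\to\infty}\ \inf_{N,\ \text{codes}}\ (D+2\alpha R). \tag{5}$$
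We also write $R_{\rm sep}(D)$ for the least limiting rate of codes with $T\to\infty$ and limiting distortion at most $D$.

The benchmark is the problem of [3] in Lagrangian form:
$$J^\star(\alpha)=\min_{X\succ0}\big\{\operatorname{Tr}X+\alpha\operatorname{Tr}(WX^{-1})+2\alpha\operatorname{Tr}A:\ AX+XA^\top+W\succeq0\big\}. \tag{6}$$
The objective is strictly convex and coercive, so there is a unique minimizer $X$. By (4), the constant gain
$$U^\star=X^{-1}(AX+XA^\top+W)X^{-1}$$
has cost $J^\star$.

**Remark 1.** Our lower bounds hold for every $N$ and allow feedback. They cover event-triggered schemes on any time grid, with silence counted as a symbol. Timing is therefore charged, unlike in [18]. Our codes have fixed-length messages and no feedback, but require $N\to\infty$, as in [6]. The sensor (2) is simulated by the encoders, so we impose no gain bound.

**Remark 2.** A positive definite block-diagonal error weight can be absorbed by a change of coordinates that preserves the partition. Also, the substitution $t=\sqrt\alpha\,t'$, $\mathbf x=\alpha^{1/4}\mathbf x'$ gives
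$$J(\alpha;A)=\sqrt\alpha\,J(1;\sqrt\alpha A) \tag{7}$$
for both (5) and (6). A sensor $F'$ in the new units corresponds to $F(s)=\alpha^{-1/2}F'(\sqrt\alpha s)$. We may thus take $\alpha=1$ in the proofs.

## III. Optimality Condition

### A. Achievability of Block-Diagonal Sensors

The first result is a causal Berger-Tung bound of the kind given in [6]. We prove it by rejection sampling [19] and binning [20].

**Proposition 1.** *For every block-diagonal sensor $F$, there are codes without feedback with $T\to\infty$, $\limsup D\le D(F)$ and $\limsup R\le I(F)$.*

*Proof.* Fix a large $T$ and a dyadic grid on $[0,T]$. List the increments of $\mathbf y^1,\dots,\mathbf y^L$ over the grid cells in time order as $\mathbf Y_1,\dots,\mathbf Y_\kappa$. By martingale convergence, the average causal MSE based on these samples tends to $D(F)$ when the grid is refined and then $T\to\infty$.

Each $\mathbf Y_k$ is a vector $\mathbf S_k$ plus independent Gaussian noise. Since $F$ is block diagonal and causal, one encoder knows $\mathbf S_k$ at the end of the cell. Put $a_k=I(\mathbf S_k;\mathbf Y_k)$ and $b_k=I(\mathbf Y_{<k};\mathbf Y_k)$. Then
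$$\sum_k(a_k-b_k)=\sum_kI(\mathbf x;\mathbf Y_k|\mathbf Y_{<k})\le I(\mathbf x;\mathbf y_{[0,T]}). \tag{8}$$

Fix $\epsilon>0$. Independently for each $k$, the shared randomness supplies $\lceil e^{N(a_k+2\epsilon)}\rceil$ independent candidates with the law of $\mathbf Y_k^N$. Each has an independent uniform label from a set of size $\lceil e^{N(a_k-b_k+4\epsilon)}\rceil$. The encoder accepts a candidate with probability $\min\{1,e^{\iota-N(a_k+\epsilon)}\}$, where $\iota$ is its information density with $\mathbf S_k^N$. It selects the first accepted candidate, or the first candidate if none is accepted, and sends its label.

Given $\mathbf S_k^N$, an accepted candidate has density proportional to $\min\{1,e^{N(a_k+\epsilon)-\iota}\}$ relative to the desired conditional law. By the law of large numbers, the normalizing constant tends to one in probability, and some candidate is accepted with probability tending to one. Hence the joint law of the sources and all selections approaches that of $(\mathbf x^N,\mathbf Y_1^N,\dots,\mathbf Y_\kappa^N)$ in total variation.

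The decoder looks for a candidate with the received label whose information density with the earlier selections exceeds $N(b_k-\epsilon)$. The selected candidate passes with probability tending to one. A candidate with a fixed index is independent of the earlier selections, so it exceeds this threshold with probability at most $e^{-N(b_k-\epsilon)}$. The expected number of false matches is therefore at most $2e^{-N\epsilon}$. Thus all selections are recovered with probability tending to one.

The decoder applies the sampled estimator to each copy, clipped to a large ball. The squared errors are uniformly integrable, so the distortion converges to that of the clipped estimator. Letting the ball grow and $\epsilon\to0$, and using (8), completes the proof. ∎

### B. Spectral Constraints on Arbitrary Codes

For the rest of this section, $A$ is Hurwitz. Define
$$\sigma(\omega)=\frac{\sigma_0}{1+\omega^2},\qquad\sigma_0=\frac1{2\|W^{-1}\|(1+\|A\|^2)},\qquad \Xi=\sigma^{-1}I-S^{-1}.$$
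Since $S\succeq2\sigma I$, we have $\sigma I\preceq\Xi^{-1}\preceq2\sigma I$. At each frequency, let
$$\begin{aligned}\Pi(\Gamma')&=\Gamma'-\Gamma'(\Xi^{-1}+\Gamma')^{-1}\Gamma',\\ \varphi(\Gamma',\Delta')&=\log\det S-\log\det(I+\Gamma'\Xi)-\log\det\Delta'.\end{aligned}$$
The map $\Pi$ is operator concave and $\varphi$ is convex. For $\Gamma'\succ0$, we have $\Pi(\Gamma')=(\Gamma'^{-1}+\Xi)^{-1}$ and
$$\varphi(\Gamma',\Delta')=\log\frac{\det S}{\det\Gamma'}+\log\frac{\det\Pi(\Gamma')}{\det\Delta'}. \tag{9}$$

**Proposition 2.** *For every code with $R<\infty$, there are a matrix $\bar X\succeq0$ and Hermitian functions $\Gamma',\Delta'$ with the following properties.*

*(a) $\operatorname{Tr}\bar X\le D$ and $A\bar X+\bar XA^\top+W\succeq0$.*

*(b) Almost everywhere, $\Delta'$ is block diagonal, $0\prec\Delta'\preceq\Pi(\Gamma')$, and $0\prec\Gamma'\preceq S$.*

*(c) $2R\ge\frac1{2\pi}\int\varphi(\Gamma',\Delta')\,d\omega$.*

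*(d) For every constant $Q\succeq0$ and real $Z\in\mathcal H_-^\infty$, the function $M=I+ZP$ satisfies*
$$\operatorname{Tr}(Q\bar X)\ge\langle QS\rangle-\langle M^*QM(S-\Gamma')\rangle ,$$
*and the last integral is finite.*

*Proof. Step 1: a stationary version.* Run the code on every interval $[\mathbf t_0+jT,\mathbf t_0+(j+1)T]$, $j\in\mathbb Z$. Here $\mathbf t_0$ is uniform on $[0,T)$, and each run has fresh shared randomness. Let $\mathcal G_0$ be generated by $\mathbf t_0$ and all the shared randomness. Let $\mathcal G$ be generated by $\mathcal G_0$ and all messages. The system is jointly stationary and $\mathcal G$ is shift invariant, so conditioning on $\mathcal G$ commutes with time-invariant filters. Covariances and spectral densities below are averaged over the $N$ copies.

Redefine $\hat{\mathbf x}_t$ as the conditional mean given $\mathcal G_0$ and all messages sent up to $t$. Its error covariance $\bar X$ satisfies $\operatorname{Tr}\bar X\le D$. Comparing $\hat{\mathbf x}_{t+h}$ with $e^{Ah}\hat{\mathbf x}_t$ gives
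$$\bar X\preceq e^{Ah}\bar Xe^{A^\top h}+\int_0^he^{Au}We^{A^\top u}du.$$
Letting $h\downarrow0$ proves (a).

*Step 2: an auxiliary observation.* For each copy, let $\boldsymbol\eta=\mathbf x+\mathbf n$, where $\mathbf n$ is an independent stationary Gaussian process with density $\Xi^{-1}$. The residual $\boldsymbol\nu=\mathbf x-\mathbb E[\mathbf x|\boldsymbol\eta]$ is independent of $\boldsymbol\eta$ and has density $(S^{-1}+\Xi)^{-1}=\sigma I$. The encoders' observations are therefore independent given $\boldsymbol\eta$.

Let $\Gamma'$ and $\Delta'$ be the spectral densities of
$$\mathbf e=\mathbf x-\mathbb E[\mathbf x|\mathcal G]\qquad\text{and}\qquad \mathbf x-\mathbb E[\mathbf x|\mathcal G,\boldsymbol\eta].$$
They exist because the spectral measures are dominated by those of $\mathbf x$ and $\boldsymbol\nu$. In particular, $\Gamma'\preceq S$.

Given $\mathcal G_0$, the observations that produce a specified transcript in finitely many runs form a product set across encoders, even with feedback. Conditioning on this transcript preserves their independence given $\boldsymbol\eta$. The errors of different encoders are then uncorrelated at all lags. By martingale convergence, $\Delta'$ is block diagonal.

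The process $\mathbf e+\mathbf n$ is determined by $(\mathcal G,\boldsymbol\eta)$. Estimating $\mathbf e$ from it with the bounded filter $\Gamma'(\Gamma'+\Xi^{-1})^{-1}$ leaves the error density $\Pi(\Gamma')$. The orthogonality principle gives $\Delta'\preceq\Pi(\Gamma')$.

*Step 3: the rate.* Let $\mathbf M_\ell$ collect the messages of the runs that meet $[0,\ell]$. Then
$$N(\ell+2T)R\ge I(\boldsymbol\eta;\mathbf M_\ell|\mathcal G_0)+I(\boldsymbol\nu;\mathbf M_\ell|\mathcal G_0,\boldsymbol\eta). \tag{10}$$
Both terms have the form $I(\boldsymbol\xi;\mathbf M_\ell|\mathcal K)$, where $\boldsymbol\xi$ is stationary Gaussian with density $\Phi\succ0$ and is independent of $\mathcal K$. Let $\Phi'$ be its error density given $\mathcal G\vee\mathcal K$. We claim that
$$\liminf_{\ell\to\infty}\frac{2I(\boldsymbol\xi;\mathbf M_\ell|\mathcal K)}{N\ell}\ge\langle\log\Phi-\log\Phi'\rangle. \tag{11}$$

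Whiten $\boldsymbol\xi$, so that the error density becomes $\Phi''=\Phi^{-1/2}\Phi'\Phi^{-1/2}\preceq I$. On each interval $[jh,(j+1)h]$, take the real Fourier coefficients of the white noise up to order $k_0$. These vectors are standard Gaussian and independent across intervals and copies. The information is thus at least the sum of $-\frac12\log\det$ of their error covariances.

For intervals far from the ends of $[0,\ell]$, these covariances approach those given $\mathcal G\vee\mathcal K$, by stationarity and martingale convergence. In the complex Fourier basis, the diagonal blocks of the limit, averaged over copies, are the Fejér means $\Phi''_h(2\pi k/h)$ of $\Phi''$. Concavity of $\log\det$ and Fischer's inequality bound the left side of (11) from below by
$$-\frac1h\sum_{|k|\le k_0}\log\det\Phi''_h(2\pi k/h).$$
All terms are nonnegative. Let $k_0\to\infty$ and then $h\to\infty$. At each Lebesgue point $\omega$ of $\Phi''$, the Fejér mean at the nearest grid frequency tends to $\Phi''(\omega)$. Fatou's lemma gives (11).

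For the two terms in (10), the pairs $(\Phi,\Phi')$ are $(S+\Xi^{-1},\Gamma'+\Xi^{-1})$ and $(\sigma I,\Delta')$. Since $(S+\Xi^{-1})\Xi=S/\sigma$, their integrands add up to $\varphi$. This proves (c). As $R$ is finite, $\Delta'\succ0$ almost everywhere. Hence $\Gamma'\succ0$ as well, which completes (b).

*Step 4: causality.* Put $\Sigma=P(S-\Gamma')P^*$. By (9),
$$\operatorname{Tr}\Sigma\le-\log\det(I-\Sigma)\le\varphi,$$
so $\Sigma$ is integrable. So is $M(S-\Gamma')M^*=(G+Z)\Sigma(G+Z)^*$.

Suppose first that $Z$ also lies in $\mathcal H^2_-$. Then $\boldsymbol\zeta_t=(Z\dot{\mathbf w})_t$ depends only on increments of $\mathbf w$ after $t$, so it is independent of $(\mathbf x_t,\hat{\mathbf x}_t)$. Since $\hat{\mathbf x}_t$ is $\mathcal G$-measurable,
$$\begin{aligned}\mathbb E\|\mathbf x_t-\hat{\mathbf x}_t\|_Q^2&=\mathbb E\|\mathbf x_t+\boldsymbol\zeta_t-\hat{\mathbf x}_t\|_Q^2-\mathbb E\|\boldsymbol\zeta_t\|_Q^2\\&\ge\mathbb E\|\mathbf x_t\|_Q^2-\mathbb E\big\|\mathbb E[\mathbf x_t+\boldsymbol\zeta_t|\mathcal G]\big\|_Q^2 .\end{aligned}$$
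Averaging over copies gives (d). For general $Z$, apply this to $Z/(1-\epsilon s)$ and let $\epsilon\downarrow0$ by dominated convergence. ∎

### C. A Sufficient Condition

**Proposition 3.** *Let $\alpha=1$. Let $U$ be a real, block-diagonal, positive definite function with $U$ and $U^{-1}$ bounded, and let $Z\in\mathcal H^\infty_-$ be real. Put*
$$\Gamma=(S^{-1}+U)^{-1},\quad\Delta=(\sigma^{-1}I+U)^{-1},\quad M=I+ZP,\quad V=\Gamma M^*M\Gamma-\Gamma .$$
*Suppose that*
$$M\Gamma U\in\mathcal H_+^2,\qquad\mathcal D(V)=0,\qquad\Delta+V\succeq0. \tag{12}$$
*Let $F$ be a real block-diagonal factor with $F^*F=U$ and $F^{\pm1}\in\mathcal H^\infty_+$. Then $J_{\rm sep}=D(F)+2I(F)$, and*
$$D(F)=\langle S\rangle-\langle M^*M(S-\Gamma)\rangle. \tag{13}$$

The factor $F$ exists by the spectral factorization theorem [21], applied to each block.

*Proof.* Fix a frequency and a pair $(\Gamma',\Delta')$ satisfying Proposition 2(b). Note that $\Delta=\Pi(\Gamma)$ is block diagonal. Put
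$$E=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma^{-1},\qquad\Lambda=\Delta^{-1}(\Delta+V)\Delta^{-1}\succeq0.$$
Convexity of $\varphi$ and the identity $\Gamma(\Xi^{-1}+\Gamma)^{-1}\Gamma=\Gamma-\Delta$ give
$$\begin{aligned}&\operatorname{Tr}[M^*M(\Gamma'-\Gamma)]+\varphi(\Gamma',\Delta')-\varphi(\Gamma,\Delta)\\&\qquad\ge\operatorname{Tr}[(\Delta+V)E]-\operatorname{Tr}[\Delta^{-1}(\Delta'-\Delta)]\\&\qquad=\operatorname{Tr}[\Lambda(\Delta+\Delta E\Delta-\Delta')]\ \ge\ 0 .\end{aligned}$$
The equality holds because $\mathcal D(\Lambda)=\Delta^{-1}$ and $\Delta'-\Delta$ is block diagonal. The last step uses $\Delta'\preceq\Pi(\Gamma')\preceq\Delta+\Delta E\Delta$, which follows from concavity of $\Pi$.

Integrating, and using Proposition 2 with $Q=I$, we find that every code satisfies
$$D+2R\ge\langle S\rangle-\langle M^*M(S-\Gamma)\rangle+2I(F). \tag{14}$$

Now put $K=M\Gamma U$ and apply the causal filter $KF^{-1}\in\mathcal H_+^2$ to the output of (2). The resulting estimate has spectral density
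$$K(S+U^{-1})K^*=KSM^*=M(S-\Gamma)M^* .$$
Its inner product with $\mathbf x_t$ has mean $\langle KS\rangle$. Moreover,
$$\langle KSM^*\rangle-\langle KS\rangle=\langle KGZ^*\rangle=0,$$
because $K$ and $GZ^*$ both lie in $\mathcal H^2_+$. The MSE of this estimate is therefore the right side of (13). By (14), $J_{\rm sep}\ge D(F)+2I(F)$. Proposition 1 gives the reverse inequality, which also forces (13). ∎

## IV. Optimal Solution

The main result of this paper is the following.

**Theorem 1.** *Fix $W\succ0$ and the partition. There is $\delta>0$ such that, for every Hurwitz $A$ and every $\alpha>0$ with $\sqrt\alpha\|A\|\le\delta$, some block-diagonal sensor $F_\alpha$ satisfies*
$$J_{\rm sep}(\alpha)=D(F_\alpha)+2\alpha I(F_\alpha).$$
*In the units of Remark 2, $F_\alpha^*F_\alpha=U$, where $(U,Z)$ is the unique solution of (17) below near $(I,-I)$. For each Hurwitz $A$ there is $D_0>0$ such that every $D\in(0,D_0]$ equals $D(F_\alpha)$ for some such $\alpha$, and then $R_{\rm sep}(D)=I(F_\alpha)$.*

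The next theorem has no restriction on the distortion.

**Theorem 2.** *Let $W\succ0$, and let the partition and $\alpha>0$ be arbitrary.*

*(a) In the Wiener case, $J_{\rm sep}(\alpha)=J^\star(\alpha)=2\sqrt\alpha\operatorname{Tr}B$, and $F=\alpha^{-1/2}I$ is optimal. Hence $R_{\rm sep}(D)=(\operatorname{Tr}B)^2/(2D)$ for all $D>0$.*

*(b) In the stable case, $J_{\rm sep}(\alpha)\ge J^\star(\alpha)$, with equality if and only if $U^\star$ is block diagonal.*

Taking $L=1$ shows that $J^\star$ is the optimal cost of joint encoding. To quantify the loss relative to it, put
$$\Omega=B^{-1}A+A^\top B^{-1},\qquad M_0=I-sB^{-1}.$$
For Hermitian functions $Y$ with $\langle Y^2/(1+\omega^2)\rangle<\infty$, define
$$q(Y)=\tfrac12\big\|M_0^{-*}YM_0^{-1}\big\|_2^2+\big\|[\,sM_0^{-*}YM_0^{-1}B^{-1}]_-\big\|_2^2. \tag{15}$$
Here $\|\Phi\|_2^2=\langle\Phi\Phi^*\rangle$, and $[\cdot]_-$ is the orthogonal projection onto $\mathcal H^2_-$.

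**Theorem 3.** *Fix a Hurwitz $A$, $W\succ0$ and the partition. Let $c$ be the minimum of $q(Y-\Omega)$ over block-diagonal $Y$. As $\alpha\to0$ and $D\to0$, respectively,*
$$J_{\rm sep}(\alpha)=J^\star(\alpha)+c\,\alpha^{3/2}+O(\alpha^2),$$
$$R_{\rm sep}(D)=\frac{(\operatorname{Tr}B)^2}{2D}+\operatorname{Tr}A+\frac{c\,D}{2\operatorname{Tr}B}+O(D^2).$$
*The first two terms are the joint-encoding rate for small $D$. Moreover, $c>0$ unless $\Omega$ is block diagonal.*

### A. Proof of Theorem 1

Take $\alpha=1$. We solve (12) for all small $A$. The solution must be controlled uniformly up to $\omega=\infty$, so we first compactify the frequency axis.

*1) Equations on the circle.* The map $z=(1+s)/(1-s)$ sends the left half-plane to the unit disc, and $\omega=\infty$ to $z=-1$. Put $p=1/(1-s)=(1+z)/2$. On the circle, $\bar p=p/z$ and $|p|^2=1/(1+\omega^2)$. Define
$$\begin{gathered}r=pP=B^{-1}\big((p-1)I-pA\big),\qquad m=pM=pI+Zr,\\ \gamma=(r^*r+|p|^2U)^{-1},\qquad\mu=(|p|^2I+rU^{-1}r^*)^{-1},\qquad b=\frac{z\gamma r^*-B}{p}.\end{gathered}$$
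Since $|p|^2+|p-1|^2=1$, the matrices $\gamma$ and $\mu$ are smooth and positive definite on the whole circle, as functions of $(z,A,U)$ with $(A,U)$ near $(0,I)$. The numerator of $b$ vanishes at $z=-1$, where $p$ has a simple zero. Hence $b$ is smooth too.

We have $\Gamma=|p|^2\gamma$ and $I-P\Gamma P^*=|p|^2\mu$. It follows that
$$V=|p|^2(\gamma m^*m\gamma-\gamma),\qquad M\Gamma P^*-Z=\bar p\,\big[B+p(b-Z\mu)\big]. \tag{16}$$
Let $[\cdot]_{\ge0}$ retain the nonnegative powers of $z$ in a Fourier series. The equations to be solved are
$$\mathcal D(\gamma-\gamma m^*m\gamma)=0,\qquad[\,b-Z\mu\,]_{\ge0}=0. \tag{17}$$

Let $\mathcal W$ be the Sobolev space of matrix functions on the circle with one derivative in $L^2$. It is a Banach algebra of continuous functions, and composition with a smooth function acts smoothly on it. Let $\mathcal U\subset\mathcal W$ consist of the Hermitian block-diagonal functions, and $\mathcal Z\subset\mathcal W$ of the functions without negative powers. Near $(A,U,Z)=(0,I,-I)$, the left sides of (17) form a smooth map from $\mathbb R^{n\times n}\times\mathcal U\times\mathcal Z$ to $\mathcal U\times\mathcal Z$, regarded as real Banach spaces.

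*2) The joint-encoding solution.* For small $A$, take $U=I+\Omega$ and $Z=-I$. Then $M=I-P$ and $M^*M=P^*P+I+\Omega=\Gamma^{-1}$, so $V=0$. Also
$$M\Gamma P^*-Z=M^{-*}=B(sI+A^\top+B)^{-1}.$$
By (16),
$$b-Z\mu=(1-s)B(I-A^\top-B)(sI+A^\top+B)^{-1}.$$
This function lies in $\mathcal H_+^\infty$ and vanishes at $s=1$, so it contains only negative powers of $z$. Thus $(I+\Omega,-I)$ satisfies (17), although $I+\Omega$ need not be block diagonal. At $A=0$, it gives the solution $(I,-I)\in\mathcal U\times\mathcal Z$.

*3) Invertibility of the linearization.* At this point $m^*m=\gamma^{-1}$. Put $\mathcal CY=m^{-*}Y\gamma r^*$, whose adjoint is $\mathcal C^*Z'=m^{-1}Z'r\gamma$. Differentiating (16) in the direction $(Y,Z')$ shows that the derivative of (17) is
$$\mathcal L(Y,Z')=\Big(\mathcal D\big(|p|^2\gamma Y\gamma-\mathcal C^*Z'-(\mathcal C^*Z')^*\big),\ -[\mathcal CY+Z'\mu]_{\ge0}\Big).$$

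We first work in $L^2$ of the circle, with real inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The Toeplitz operator $\mathcal TZ'=[Z'\mu]_{\ge0}$ is bounded and coercive. Eliminating $Z'$ leaves an operator in $Y$ with quadratic form
$$(|p|^2\gamma Y\gamma,Y)+2\big([\mathcal CY]_{\ge0},\mathcal T^{-1}[\mathcal CY]_{\ge0}\big)\ge c_1\big(\|pY\|^2+\|[\mathcal CY]_{\ge0}\|^2\big) \tag{18}$$
for some $c_1>0$.

The first term degenerates at $z=-1$, but the second compensates for it. At $z=-1$ we have $m=B^{-1}$ and $\gamma r^*=-B$, so
$$\|\mathcal CY+BYB\|\le c_2\|pY\|$$
for some $c_2$. Since $BYB$ is Hermitian, $\|[BYB]_{\ge0}\|^2\ge\frac12\|BYB\|^2$. Therefore
$$\|BYB\|\le\sqrt2\big(\|[\mathcal CY]_{\ge0}\|+c_2\|pY\|\big).$$
The form (18) is thus coercive on all Hermitian $Y$. By the Lax-Milgram lemma, $\mathcal L$ is invertible on the $L^2$ closure of $\mathcal U\times\mathcal Z$.

Next, let $\mathcal Lf=g$ with $g\in\mathcal U\times\mathcal Z$, and let $\tau_h$ be rotation of the circle by $h$. The operator $\mathcal L$ is built from multiplications by smooth functions and maps that commute with rotations. Hence $\|\tau_h\mathcal L-\mathcal L\tau_h\|=O(h)$, and
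$$\mathcal L(\tau_hf-f)=\tau_hg-g+O(h)=O(h)\quad\text{in }L^2.$$
The difference quotients of $f$ are bounded in $L^2$, so $f\in\mathcal U\times\mathcal Z$. Thus $\mathcal L$ is an isomorphism of $\mathcal U\times\mathcal Z$.

The implicit function theorem now gives a locally unique solution $(U_A,Z_A)$ of (17), smooth in $A$ near $0$. The equations are invariant under $f(z)\mapsto\overline{f(\bar z)}$, so the solution is real by uniqueness.

*4) Verification of (12).* Let $A$ be small and Hurwitz. The first equation in (17) says that $\mathcal D(V)=0$. As $A\to0$, $V/|p|^2$ tends to zero uniformly, whereas
$$\Delta/|p|^2=(\sigma_0^{-1}I+|p|^2U)^{-1}$$
stays uniformly positive definite. Hence $\Delta+V\succeq0$ when $\|A\|\le\delta$, for some $\delta$ depending only on $W$ and the partition.

By the second equation, $B+p(b-Z\mu)$ is bounded and has no positive powers of $z$. It therefore lies in $\mathcal H^\infty_+$, as does $\bar pP$. From (16),
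$$M\Gamma U=I-(M\Gamma P^*-Z)P\in\mathcal H_+^\infty .$$
Since $M\Gamma U=\bar p\,m\gamma U$ is square integrable in $\omega$, it lies in $\mathcal H^2_+$. Proposition 3 and (7) prove the formula for $J_{\rm sep}$.

*5) The distortion.* We have $\Gamma P^*=\bar pB+|p|^2b$. Also $\langle(\bar pB-G)Z^*\rangle=0$, because $\bar pB-G\in\mathcal H^1_+$. Expanding $M=I+ZP$ therefore gives, for Hurwitz $A$,
$$\langle S\rangle-\langle M^*M(S-\Gamma)\rangle=d(A,U,Z):=\big\langle|p|^2(\gamma+Zb^*+bZ^*-Z\mu Z^*)\big\rangle. \tag{19}$$
This identity does not require (17) or a block-diagonal $U$. The function $d$ is smooth near $(0,I,-I)$.

By (13) and Remark 2, $D(F_\alpha)$ is $\sqrt\alpha$ times a smooth function of $\sqrt\alpha$. It therefore takes every sufficiently small positive value. For $D=D(F_\alpha)$,
$$R_{\rm sep}(D)\ge\frac{J_{\rm sep}(\alpha)-D}{2\alpha}=I(F_\alpha),$$
and Proposition 1 gives equality. ∎

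### B. Proof of Theorem 2

*1) Wiener case.* For $F=\alpha^{-1/2}I$, (4) gives $X=\sqrt\alpha B$ and cost $2\sqrt\alpha\operatorname{Tr}B$. This is achievable by Proposition 1. It equals $J^\star$ because
$$\operatorname{Tr}X+\alpha\operatorname{Tr}(WX^{-1})-2\sqrt\alpha\operatorname{Tr}B=\|X^{1/2}-\sqrt\alpha X^{-1/2}B\|_F^2 . \tag{20}$$

The converse is the usual entropy balance for one encoder. Let $X_t$ be the error covariance of a code, averaged over copies. Consider the differential entropy of the $N$ current states given the decoder's information. A message lowers it by at most that message's conditional entropy.

Over an interval $(t,t+h)$ without messages, the entropy rises by the conditional information between the Gaussian increment and the new state. Estimating the increment linearly bounds this from below by
$$\frac N2\log\det(I+hWX_t^{-1})=\frac N2\int_t^{t+h}\operatorname{Tr}(WX_u^{-1})\,du .$$
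Sum these changes, and bound the final entropy by that of the unconditioned state. This gives
$$2R\ge\frac1T\int_0^T\operatorname{Tr}(WX_t^{-1})\,dt-\frac1T\log\det(I+TWX_0^{-1}).$$
By (20), $D+2\alpha R\ge2\sqrt\alpha\operatorname{Tr}B-o(1)$ as $T\to\infty$. Choosing $\sqrt\alpha=D/\operatorname{Tr}B$ gives the formula for $R_{\rm sep}$.

*2) Stable case.* Let $\alpha=1$, let $X$ solve (6), and put
$$Q=X^{-1}WX^{-1},\qquad\Gamma_\star=(S^{-1}+U^\star)^{-1}.$$
By Proposition 2(a), $\bar X-X$ is a feasible direction in (6). Hence $\operatorname{Tr}[(I-Q)(\bar X-X)]\ge0$, and
$$D-\operatorname{Tr}X\ge\operatorname{Tr}[Q(\bar X-X)].$$

Take $Z=-XB^{-1}$. Then $BX^{-1}M=BX^{-1}-P$, which gives $M^*QM=\Gamma_\star^{-1}$. The stationary covariance $X_\infty$ satisfies $AX_\infty+X_\infty A^\top=-W$, so
$$\langle QS\rangle-\langle\Gamma_\star^{-1}(S-\Gamma_\star)\rangle=\operatorname{Tr}[(Q-U^\star)X_\infty]=\operatorname{Tr}(QX). \tag{21}$$
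Proposition 2(d) thus gives $D-\operatorname{Tr}X\ge\langle\Gamma_\star^{-1}\Gamma'-I\rangle$. Combining this with Proposition 2(c), (3) and (9), we obtain
$$D+2R-J^\star\ge\frac1{2\pi}\int\Big\{\big[\operatorname{Tr}(\Gamma_\star^{-1}\Gamma'-I)-\log\det(\Gamma_\star^{-1}\Gamma')\big]+\log\frac{\det\Pi(\Gamma')}{\det\Delta'}\Big\}d\omega .$$
Both terms in braces are nonnegative, so $J_{\rm sep}\ge J^\star$. If $U^\star$ is block diagonal, Proposition 1 gives equality.

Otherwise, let $g(\omega)$ be the infimum of the integrand over the pairs allowed by Proposition 2(b). The sublevel sets are compact, so the infimum is attained, and $g$ is measurable. It can vanish only if $\Gamma'=\Gamma_\star$ and
$$\Delta'=\Pi(\Gamma_\star)=(\sigma^{-1}I+U^\star)^{-1}.$$
This matrix is not block diagonal. Hence $g>0$ everywhere. Since $g$ does not depend on the code, $J_{\rm sep}>J^\star$. ∎

### C. Proof of Theorem 3

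Put $\varepsilon=\sqrt\alpha$ and work with drift $\varepsilon A$ and unit weight. For small $\varepsilon$, $X=B$ is feasible in (6), and it is optimal by (20). Thus $U^\star=I+\varepsilon\Omega$ and $J^\star=2\operatorname{Tr}B+2\varepsilon\operatorname{Tr}A$.

For Hermitian $U\in\mathcal W$ near $I$, not necessarily block diagonal, define
$$\Psi_\varepsilon(U)=\max_Zd(\varepsilon A,U,Z)+\langle\log\Gamma_\star-\log\Gamma\rangle.$$
The function $d$ is a concave quadratic in $Z$, and its maximizer solves the second equation of (17). The rotation argument above shows that $\mathcal T$ is invertible on $\mathcal Z$, so this maximizer is smooth in $(\varepsilon,U)$. The last term has integrand $\log\det(I+\Gamma_\star(U-U^\star))$, which is $|p|^2$ times a smooth function. Hence $\Psi$ is smooth near $(\varepsilon,U)=(0,I)$.

By (13), (19) and (21),
$$J_{\rm sep}-J^\star=\Psi_\varepsilon(U_{\varepsilon A})-\Psi_\varepsilon(U^\star).$$
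Differentiating the left side of (19) shows that the derivative of $\Psi_\varepsilon$ in direction $Y$ is $-\langle VY\rangle$. This extends to $\varepsilon=0$ by continuity. The derivative vanishes at $U^\star$ in every direction, and at $U_{\varepsilon A}$ in every block-diagonal direction.

The Hessian of $\Psi_0$ at $I$ is consequently a positive multiple of the form (18). At this point $|p|^2\mu=\Gamma=M_0^{-1}M_0^{-*}$, and half the Hessian is
$$\tfrac12\langle(\Gamma Y)^2\rangle+\sup_{Z'}\Big\{-2\operatorname{Re}\langle M_0^{-*}Y\Gamma P^*Z'^*\rangle-\langle Z'\Gamma Z'^*\rangle\Big\}.$$
The matrices $P$ and $M_0$ commute, and the functions $Z'M_0^{-1}$ are dense in $\mathcal H_-^2$. Completing the square identifies this expression with $q(Y)$. In particular, $q$ is coercive, so $c=0$ exactly when $\Omega$ is block diagonal.

Write $U_{\varepsilon A}=I+\varepsilon Y_0+O(\varepsilon^2)$. Differentiating the stationarity conditions in $\varepsilon$ shows that $Y_0-\Omega$ is $q$-orthogonal to every block-diagonal function. Thus $q(Y_0-\Omega)=c$. Taylor's formula at $U^\star$ gives
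$$J_{\rm sep}-J^\star=c\,\varepsilon^2+O(\varepsilon^3),$$
and (7) yields the first expansion.

In the original units, we therefore have
$$\frac{J_{\rm sep}(\alpha)-D}{2\alpha}=\Big(\frac{\operatorname{Tr}B}{\sqrt\alpha}-\frac D{2\alpha}\Big)+\operatorname{Tr}A+\frac{c\sqrt\alpha}2+O(\alpha).$$
The left side is at most $R_{\rm sep}(D)$. Taking $\sqrt\alpha=D/\operatorname{Tr}B$ gives the lower bound in the second expansion.

The left side equals $R_{\rm sep}(D)$ when $D=D(F_\alpha)$. In that case, (19) and (21) give $\sqrt\alpha=D/\operatorname{Tr}B+O(D^2)$. The term in parentheses is always at most $(\operatorname{Tr}B)^2/(2D)$, which gives the upper bound. ∎

### D. Two Correlated Pixels

Let $n=L=2$ and $A=aI$ with $a<0$. Let $W$ have unit diagonal and off-diagonal entry $\rho$, where $0<|\rho|<1$. Put $\lambda=\sqrt{1-\rho^2}$. The eigenvalues of $B$ are $\kappa_\pm=\sqrt{1\pm\rho}$.

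By symmetry and uniqueness, $Y_0=y(\omega)I$ with $y$ real-valued and even. The function projected in (15) is then odd, so the projection keeps half its energy. Hence
$$q(yI-\Omega)=\frac1{4\pi}\sum_\pm\int\Big(y-\frac{2a}{\kappa_\pm}\Big)^2\frac{\kappa_\pm^2}{\kappa_\pm^2+\omega^2}\,d\omega .$$
Pointwise minimization gives
$$y(\omega)=a\sqrt{2+2\lambda}\ \frac{\lambda+\omega^2}{\lambda^2+\omega^2},\qquad c=a^2\Big(\frac1{\sqrt{1-\rho^2}}-1\Big).$$
The function $y$ increases with $|\omega|$. To first order, each pixel should therefore emphasize rapid changes in its own signal.

By (20), the best constant diagonal gain is $I+O(\varepsilon)$ in the normalized units. Its loss coefficient is thus the minimum of the same quadratic form over constant $y$, which is $c\sqrt{2/(1+\lambda)}>c$. For small $\alpha$, every constant diagonal gain is strictly suboptimal, although a constant gain is optimal for joint encoding.

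## V. Conclusion and Future Work

For stable continuous-time Gauss-Markov sources with nonsingular noise, we determined the zero-delay sum rate of separate encoders at all sufficiently small distortions. It is given by the minimum-information sensor problem, with the gain matrix replaced by a block-diagonal causal filter. For Wiener sources, separate encoding attains the joint-encoding rate at every distortion.

The threshold $\delta$ comes from the implicit function theorem and is not explicit. Beyond it, our results give the exact value only when $U^\star$ is block diagonal or (12) can be verified. Other remaining questions are the region of individual rates, unstable sources, and the cost of coding a single copy.
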